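# A Computational Law of Robustness for All Rapidly Mixing Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** Garg, Jha, Mahloujifar, Mahmoody and Wang [NeurIPS 2022] used one-way functions to design a task on which polynomial-time learners need much larger models than unbounded learners, and still larger ones to be robust. Under the same assumption, we show that every separated, rapidly mixing source of data yields such a task. Examples include the uniform cube, Gaussian mixtures, high-temperature Ising models and Lipschitz generative models. For $m$ clusters with pseudorandom centers in the $d$-dimensional cube, efficient learners need $\Theta(mr^2/d)$ parameters to resist $r$ bit flips, for all $r$ from $\sqrt{d\log m}$ to a constant fraction of $d$. An unbounded learner needs only a seed. We deduce the earlier separation with its logarithmic loss removed and with exponentially shorter instances. The main tool is a new algorithmic concentration theorem: rapid mixing gives a polynomial-time search for nearby points that fails with exponentially small probability.

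## 1 Introduction

There are two different explanations for why robust models are large. The first is geometric. Bubeck and Sellke [BS21] showed that, for every isoperimetric source in dimension $d$, smoothly fitting $m$ noisy examples takes about $md$ parameters. Their law is universal, and it applies to all learners alike because no small model exists.

The second is computational. Garg, Jha, Mahloujifar, Mahmoody and Wang [GJMMW22] showed that a small robust model may exist while efficient learners can find only large ones. Their theorem concerns a task assembled from Reed–Solomon codes and samplers. They note that it does not cover other learning problems, and they ask whether real data behave similarly. We study a mathematical form of this question.

> *Does the gap between efficient and unbounded learners appear across the standard models of high-dimensional data?*

**What does each unit of robustness cost?** The bounds of [GJMMW22] concern one perturbation budget and leave a logarithmic gap. Their efficient learner also uses as many examples as parameters, whereas the law of [BS21] calls for $d$ parameters per example.

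> *How many parameters does an efficient learner need, as a function of the budget?*

**Does a slow adversary help on such data?** The second part of the theorem of [GJMMW22] uses signatures to build a task on which bounding the adversary's time permits much smaller models.

> *Is this saving available for the standard models of data?*

### 1.1 Our results

A *source* draws a latent point from the stationary distribution of a rapidly mixing Markov chain and maps it to an instance. Its *width* $L$ measures the scale at which it concentrates. A chain on instances that changes one bit per step and mixes in $T$ steps has width $\sqrt T$. Labels are arbitrary, and the source may be a mixture of $k$ components. The *baseline* is the error of predicting the majority label of each component.

We turn a source into a task by drawing $m$ labeled cluster centers from it, using pseudorandom coins with a $\lambda$-bit seed. The source is *separated* if the resulting clusters are far apart. As in [GJMMW22], parameters are counted in bits. Radii below are in $\ell_1$, which is Hamming distance on the cube.

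**Theorem 1 (Main results, informal).** *Assume that one-way functions exist. Let $C$ and $c$ be sufficiently large and sufficiently small constants, respectively.*

- ***Part 1 (every source).*** *Take any separated source of width $L$ and any polynomial $m\ge\max(d,\lambda)$, with $k=o(m)$ and $d\ge C\log m$. Fix a positive constant target error that is below the baseline by a constant. For every radius $CL\le r\le cd$:*
  - *An unbounded learner is robust with $\lambda$ parameters.*
  - *Every polynomial-time robust learner needs $\Omega(mr^2/L^2)$ parameters.*
  - *Some polynomial-time learner is robust with $O(m(r^2/d+\log m))$ parameters.*

  *Thus the answer is $\Theta(mr^2/d)$ whenever $L=O(\sqrt d)$ and $r\ge\sqrt{d\log m}$. Without robustness, efficient learners need $\Omega(m)$ parameters to beat the source's Bayes error by a constant.*

- ***Part 2 (prescribed sizes).*** *Let $n,\alpha,\beta$ be polynomially bounded, with $\alpha\ge\max(n,\lambda)$, $\beta\ge\alpha\log\beta$ and $n\ge C\log\beta$. There is a task on $n$-bit instances for which an unbounded robust learner uses $2\lambda$ parameters, efficient learning takes $\Theta(\alpha)$, and efficient robust learning takes $\Theta(\beta)$.*

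- ***Part 3 (adversaries).*** *In the tight range of Part 1, with truly random centers, bounding the adversary's time saves at most a constant factor in model size. Here the adversary knows the latent data of the test example. This part is unconditional.*

The lower bound holds in every metric. For separated Gaussian mixtures with means of norm about one, our bounds give $\Theta(mdr^2)$ at Euclidean radius $\sqrt{(\log m)/d}\le r\le c$. This is the scaling of [BS21], although a $\lambda$-bit robust model now exists.

Part 2 contains the first part of the main theorem of [GJMMW22]. (For polynomials $\alpha,\beta$ of equal degree, radius zero suffices.) The formal statements compare as follows.

| | [GJMMW22] | Theorem 12 |
|---|---|---|
| Efficient robust size | $\Omega(\beta/\log\lambda)$ to $O(\beta)$ | $\Theta(\beta)$ |
| Shortest instances | $\lambda^{\Omega(1)}$ bits | $O(\log\beta)$ bits |
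| Examples for efficient robust learning | $O(\beta)$ | $O(\alpha+\beta/n)$ |
| Error ruled out | below $1/3$ | any constant below $1/2$ |
| Data | masked codewords | pseudorandom points labeled by a junta |

The instance length is optimal up to a constant, since there are only $2^{2^n}$ classifiers on $n$ bits. When $\beta\ge\alpha n$, the model must be as long as the entire training set of our learner, up to a constant.

Section 2 explains the ideas. Sections 4 and 5 contain the formal results and proofs.

**Takeaway.** Concentration of measure is known to produce adversarial examples [FFF18, MDM19] and to force large models [BS21, BFDMK26]. These arguments do not distinguish efficient from unbounded learners. Hardness results for finding short hypotheses [GJMMW22, Hir22, HN26] do distinguish them, but use specially designed instances. We connect the two by making concentration algorithmic far into its tail. For product measures, algorithmic concentration was introduced in [MM19] and made tight in distance in [EMM20], with running time polynomial in the inverse failure probability. Theorem 5 needs time polynomial only in its logarithm, and it does not require a product measure.

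**Limitations and open questions.** Our small model exists because the centers come from a short seed. We do not show that any real data set has a short description. The model's evaluation time is polynomial in $m$. For chains that mix in $O(d\log d)$ steps, and for small radii, our bounds are logarithmically apart. We do not strengthen the second part of the theorem of [GJMMW22]. Part 3 shows instead that it does not carry over to these tasks.

## 2 Technical overview

### 2.1 Efficient learners vs. unbounded learners

First let the centers be $m$ truly random points of the cube, with balanced labels. Any model takes one value, say $0$, on at least half of the cube. A random point is farther than $r$ from that half with probability $\delta=e^{-\Omega(r^2/d)}$. The model therefore protects a constant fraction of the centers labeled $1$ with probability $\delta^{\Omega(m)}$. A union bound, as in [BS21], shows that $\Omega(m\log(1/\delta))$ bits are needed.

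**Passing to pseudorandom centers.** Following [GJMMW22], we replace the random coins by the output of a generator. The seed then describes a robust nearest-neighbor model. However, the lower bound does not transfer automatically. Robust risk quantifies over exponentially many perturbations, so a distinguisher cannot simply measure it. The distinguisher has to *find* the adversarial examples.

In [GJMMW22], the code is designed so that random noise is a successful attack. For a general source we need a search algorithm. One that fails with inverse-polynomial probability would give only $\Omega(m\log\lambda)$, so its failure probability must be exponentially small.

### 2.2 Efficient adversaries vs. unbounded adversaries

Suppose we want to reach a set $S$ of measure at least $1/2$. Let $u_t(z)$ be the probability that the chain, started at $z$ at time $t$, ends in $S$. This can be estimated by simulation. Mixing gives $u_0\ge1/4$ everywhere.

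**Steering.** We tilt step $t$ by the weight $e^{\theta u_t}$. This makes the walk very likely to reach $S$, but the walk still moves at a constant fraction of its steps.

**Cancelling.** Most of that movement is wasted, because nearly equal amounts of probability cross each edge in the two directions. We keep only the net flow. An exact change-of-measure identity then shows that, except with probability $e^{-\Omega(\theta)}$, the walk reaches $S$ and its move probabilities $q_t$ satisfy $\sum_tq_t^2=O(\theta)$. It therefore makes only $O(\sqrt{\theta T})$ moves in $T$ steps.

The ingredients have precedents elsewhere. The tilt is a Doob transform, keeping only the net flow is the rule in Bell's jump process [Bel84], and the identity is of the kind used in annealed importance sampling [Jar97, Nea01]. Transport along a mixing process also underlies [OV00].

## 3 Preliminaries

All integer parameters are polynomially bounded in $\lambda$ and computable in time $\mathrm{poly}(\lambda)$. We write $\mathsf{SD}$ for statistical distance and $a_+=\max(a,0)$. The symbol $\log$ denotes the binary logarithm. For a Markov kernel $P$, let $(Ph)(z)=\sum_{z'}P(z,z')h(z')$.

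### 3.1 Learning and attacks

**Definition 2 (Tasks and learners).** A task specifies, for each $\lambda$, a set of distributions over $\mathcal X\times\{0,1\}$, where $\mathcal X$ is $\{0,1\}^d$ or $\mathbb Q^d$ with a metric $\mathrm{dist}$. For a model $f:\mathcal X\to\{0,1\}$, let
$$\mathrm{Risk}_r(f,D)=\Pr_{(x,y)\leftarrow D}\big[\exists x':\ \mathrm{dist}(x,x')\le r,\ f(x')\ne y\big].$$
A learner $\varepsilon$-learns at radius $r$ if its expected risk is at most $\varepsilon$ on every distribution of the task. It has $p$ *parameters* if it outputs at most $2^p$ different models over all inputs. It is *efficient* if both it and its models run in polynomial time.

This is the parameter count of [GJMMW22]. In all our upper bounds, the model is a $p$-bit string read by a fixed polynomial-time evaluator.

### 3.2 Cryptographic primitives

**Lemma 3 ([HILL99]).** *If one-way functions exist, then for every polynomial output length there is a polynomial-time map $G$ on $\lambda$-bit seeds whose output on a uniform seed is computationally indistinguishable from uniform.*

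### 3.3 Markov chains and sources

**Definition 4 (Mixing schedule).** Let $\mu$ have support $\Omega\subseteq\{0,1\}^N$. A mixing schedule is a sequence of kernels $P_1,\dots,P_M$ on $\Omega$, divided into $J$ epochs of $T\ge J$ consecutive steps, with these properties.

1. Each kernel is reversible and lazy: $\mu(z)P_t(z,z')=\mu(z')P_t(z',z)$ and $P_t(z,z)\ge1/2$.
2. The nonzero entries of $P_t(z,\cdot)$ are rational and can be listed in polynomial time from $(t,z)$.
3. From every starting point, the state after all $M$ steps is within statistical distance $1/4$ of $\mu$.

A *trajectory* is a sequence $v_0,\dots,v_M$ with all $P_t(v_{t-1},v_t)>0$. If it changes state $O_j$ times in epoch $j$, its *cost* is $\big(\sum_jO_j^2/T\big)^{1/2}$.

With one epoch, the cost is the number of moves divided by $\sqrt T$. We use several epochs only for Gaussians. The following theorem is proved in Section 5.

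**Theorem 5 (Mixing implies algorithmic concentration).** *Fix a mixing schedule. There is a randomized algorithm that takes $v_0\in\Omega$, an integer $\theta\ge1$ and a membership oracle for $S\subseteq\Omega$, runs in time $\mathrm{poly}(\lambda,\theta)$, and outputs a trajectory from $v_0$. If $\mu(S)\ge1/2$ and $v_0\leftarrow\mu$, then with probability at least $1-4e^{-\theta/8}$ the trajectory ends in $S$ and has cost at most $9\sqrt\theta$.*

**Definition 6 (Source).** A source consists of:

- a distribution $\mu$ with a mixing schedule;
- a distribution of triples $(w,z,y)\in[k]\times\Omega\times\{0,1\}$, in which $z\leftarrow\mu$ is independent of $w$, and a polynomial-time sampler over this set with negligible statistical error;
- a polynomial-time map $g(w,z,\xi)\in\mathcal X$, where $\xi$ is a string of fresh uniform bits.

It has *width* $L$ if, for all $w,\xi$ and all trajectories,
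$$\mathrm{dist}\big(g(w,v_0,\xi),g(w,v_M,\xi)\big)\le L\cdot\mathrm{cost}(v_0,\dots,v_M).$$
Its *baseline* and *Bayes error* are
$$\eta=\sum_{j\in[k]}\min_b\Pr[w=j,\ y=b],\qquad \eta_0=\min_f\Pr[f(g(w,z,\xi))\ne y].$$

Here are three examples. In each, any efficiently samplable labels are allowed.

- **The cube.** Let $\mu$ be uniform on $\{0,1\}^d$, and let $P_t$ resample bit $t$. If $g$ outputs $z$, possibly XORed with independent noise, the Hamming width is $\sqrt d$.
- **Markov random fields.** Let $g$ output $z$. If the lazy Glauber dynamics is efficiently computable and mixes in $T$ steps, the Hamming width is $\sqrt T$. For bounded-degree Ising models at high temperature, $T=O(d\log d)$ [LP17].
- **Gaussians and generative models.** Represent each of $J$ Gaussian coordinates as a sum of $T\ge J$ uniform signs divided by $\sqrt T$, where $T$ is a square. Epoch $j$ resamples the signs of coordinate $j$, which therefore moves by at most $2O_j/\sqrt T$. Any efficient generator that is $K$-Lipschitz with respect to the Euclidean norm on this latent vector has width $2K$.

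### 3.4 Probabilistic inequalities

**Fact 7.** *The following bounds hold.*

1. *Suppose each of $2^p$ random variables is a centered sum of independent terms whose squared ranges add up to at most $V$. Their maximum has expectation at most $\sqrt{pV/2}$ (Hoeffding's lemma).*
2. *For independent uniform signs $\tau_t$, we have $\mathbf E|\sum_t\tau_tv_t|\ge\|v\|_2/\sqrt2$ [Sza76].*
3. *If $X=\sum_jX_j$ has independent nonnegative terms, then $\Pr[X\le\mathbf EX-a]\le\exp\big(-a^2/(2\sum_j\mathbf EX_j^2)\big)$ [Mau03].*

## 4 Efficient learners need large models on every source

Our tasks are mixtures of subpopulations, as in the work on memorization [Fel20, BBFST21].

**Construction 8.** Fix a source and an integer $m\ge2$. A list $Z=((w_i,z_i,y_i))_{i\le m}$ defines a distribution $D_Z$: choose $i\in[m]$ and $\xi$ uniformly, and output
$$\big(g(w_i,z_i,\xi),\ y_i\big).$$
An *ideal list* consists of $m$ independent triples from the source. For $s\in\{0,1\}^\lambda$, the list $Z(s)$ is obtained by running the sampler $m$ times on the coins $G(s)$. Write $D_s=D_{Z(s)}$.

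For a rational constant $\sigma\in(0,1]$, call the source *$\sigma$-separated* if there is an efficiently computable center $\bar x(w,z)\in\mathbb Q^d$ with the following properties.

1. Always $\|g(w,z,\xi)-\bar x(w,z)\|_2\le\sigma\sqrt d/100$.
2. An ideal list is *good* with probability $1-o(1)$. Good means that its centers satisfy $\|\bar x_i\|_2\le\sqrt d/\sigma$ and $\|\bar x_i-\bar x_j\|_1\ge\sigma d$ for all $i\ne j$.

For a separated source, the task is $\{D_s:Z(s)\text{ is good}\}$.

Goodness can be tested efficiently, so a $1-o(1)$ fraction of seeds are good. Lower bounds averaged over all seeds therefore apply to the task, up to an additive $o(1)$. The cube and Gaussian sources are separated when $d\ge C\log m$ and the noise is truncated to satisfy the first condition.

We first state the upper bounds. They are for $\ell_1$, so they also give robustness at Euclidean radius $r/\sqrt d$.

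**Theorem 9.** *Suppose the source is $\sigma$-separated, $d\ge128\sigma^{-4}\ln(4m^3)$ and $0\le r\le\sigma d/20$. Given $\ell$ examples:*

1. *An unbounded learner with $\lambda$ parameters has expected risk at most $(\lambda+1)/\ell$ at radius $r$, for every good seed.*
2. *If $\ell\le m^2$, an efficient learner with $d+O(\ell(r^2/d+\log m))$ parameters has expected risk at most $\Pr_{D_Z}[y=1]\,e^{-\ell/m}+1/m$ at radius $r$, for every good list $Z$.*

The lower bounds do not require separation. They allow any polynomial number of examples.

**Theorem 10.** *For every source and every efficient learner with $p$ parameters, the model $f$ learned from $D_s$, for uniform $s$, satisfies*
$$\mathbf E\,\mathrm{Risk}_0(f,D_s)\ge\eta_0-\sqrt{p/(2m)}-\mathsf{negl}(\lambda).$$

**Theorem 11 (Computational law of robustness).** *Take any source of width $L$, any integer $\theta\ge64$ and any $r\ge9L\sqrt\theta$. For every efficient learner with $p$ parameters and uniform $s$,*
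$$\mathbf E\,\mathrm{Risk}_r(f,D_s)\ge\eta-\frac{12p}{m\theta}-\sqrt{\frac{2k}m}-e^{-\theta/16}-\mathsf{negl}(\lambda).$$

Taking $\theta=\Theta(r^2/L^2)$ and $\ell=O(m)$ gives Part 1 of Theorem 1. The next theorem is Part 2.

**Theorem 12.** *There is a constant $C$ with the following property. If one-way functions exist, $\alpha\ge\max(n,\lambda)$, $\beta\ge\alpha\log\beta$ and $n\ge C\log\beta$, then there are a task on $\{0,1\}^n$ and a Hamming radius $r$ such that, for every constant $\varepsilon\in(0,1/2)$ and all large $\lambda$:*

1. *An unbounded learner $\varepsilon$-learns at radius $r$ with $2\lambda$ parameters.*
2. *For efficient $\varepsilon$-learning at radius $0$, $\Theta(\alpha)$ parameters are necessary and sufficient.*
3. *For efficient $\varepsilon$-learning at radius $r$, $\Theta(\beta)$ parameters are necessary and sufficient. The upper bound uses $O(\alpha+\beta/n)$ examples.*

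Finally, lower bounds over a random seed need the assumption, up to the usual distinction between infinitely many and almost all input lengths.

**Proposition 13.** *Suppose infinitely-often one-way functions do not exist. In the setting of Theorem 9, replace $G$ by any polynomial-time map for which a $1-o(1)$ fraction of seeds are good. Then an efficient learner with $\lambda$ parameters has $\mathbf E\,\mathrm{Risk}_r(f,D_s)=o(1)$ for uniform $s$.*

### 4.1 Proof of Theorem 9

**The unbounded learner.** The model $f_s$ regenerates the centers from $s$ and outputs the label of the nearest one in $\ell_1$. A perturbed instance is within $\sigma d/100+r<\sigma d/2$ of its own center. Hence $\mathrm{Risk}_r(f_s,D_s)=0$ for good $s$.

The learner outputs any $f_{s'}$ that is correct throughout the radius-$r$ ball around each training example. The probability that some such model has risk above $a$ is at most $\min(1,2^\lambda e^{-a\ell})$. Integrating over $a$ gives expected risk at most $(\lambda+1)/\ell$.

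**The efficient learner.** We store a short sketch of each positive example. The sketch is a form of CountSketch [CCF02]. Related sketches, and the space bound $mr^2/d$, appear in the study of distance-sensitive Bloom filters [GPSS17]. Set
$$b=\Big\lceil\max\Big(\frac{400r^2}{\sigma^2d},\ \frac{128\ln(4m^3)}{\sigma^4}\Big)\Big\rceil\le d,\qquad\Lambda=\sigma\sqrt{bd}\ge20r.$$
Partition the coordinates into $b$ blocks of size at most $2d/b$. Choose uniform signs $\tau_1,\dots,\tau_d$, and put $(\Pi v)_B=\sum_{t\in B}\tau_tv_t$ for each block $B$. We use three properties of $\Pi$.

First, $\|\Pi v\|_1\le\|v\|_1$ for every $v$, even one chosen after seeing $\Pi$.

Second, $\|\Pi v\|_1$ is a maximum of $2^b$ signed sums. For fixed $v$, Hoeffding's inequality gives
$$\Pr\big[\|\Pi v\|_1>2\sqrt b\,\|v\|_2\big]\le2^be^{-2b}\le e^{-b}.$$

Third, let $v=\bar x_i-\bar x_j$ with $i\ne j$. By Fact 7(2) and Cauchy–Schwarz,
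$$\mathbf E\|\Pi v\|_1\ge\sum_B\frac{\|v_B\|_2}{\sqrt2}\ge\frac{\|v\|_1}2\sqrt{\frac bd}\ge\frac\Lambda2.$$
The second moments of the block sums add up to $\|v\|_2^2\le4d/\sigma^2$. Fact 7(3) therefore gives $\Pr[\|\Pi v\|_1<\Lambda/4]\le e^{-\sigma^4b/128}$.

A union bound over at most $4m^2$ events shows that the following hold with probability at least $1-1/m$.

- Projected centers have $\ell_1$ norm at most $2\Lambda/\sigma^2$ and pairwise distances at least $\Lambda/4$.
- Every training instance, and the clean test instance, projects to within $\Lambda/50$ of its projected center.

The learner stores the signs. For each training instance $x$ labeled $1$ with $\|\Pi x\|_1\le3\Lambda/\sigma^2$, it also stores $\Pi x$, rounded to a fixed rational grid with spacing between $\Lambda/(100b)$ and $\Lambda/(50b)$. The rounding error is at most $\Lambda/100$. In grid units, a sketch is an integer vector of $\ell_1$ norm $O(b)$, so it takes $O(b)$ bits in unary. The total size is $d+O(\ell b)$.

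On input $x'$, the model outputs $1$ exactly when $\Pi x'$ is within $\Lambda/8$ of a stored sketch. Training noise, test noise, rounding and the perturbation together contribute at most
$$\Lambda\big(\tfrac1{50}+\tfrac1{50}+\tfrac1{100}+\tfrac1{20}\big)=\Lambda/10.$$
Thus a sketch from the test cluster is within $\Lambda/10$, and every other sketch is at distance at least $3\Lambda/20$. The model can then err only on a positive cluster absent from the training set. Each cluster is absent with probability at most $e^{-\ell/m}$. ∎

### 4.2 Proof of Theorem 10

**Claim 14.** *The acceptance probabilities of a polynomial-time experiment on $Z(s)$, for uniform $s$, and on an ideal list differ negligibly.*

*Proof.* Replace $G(s)$ by uniform coins using Lemma 3. Then replace the $m$ approximate samples by exact ones. ∎

Training a model and testing it on one fresh example is such an experiment. It therefore suffices to consider an ideal list. For fixed $f$, the risk is the average of the $m$ independent variables
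$$\Pr_\xi[f(g(w_i,z_i,\xi))\ne y_i]\in[0,1].$$
Each has mean at least $\eta_0$. Apply Fact 7(1), with $V=1/m$, to the downward deviations of the at most $2^p$ possible models. ∎

### 4.3 Proof of Theorem 11

Consider the following attack on the example generated from $(w_i,z_i,y_i)$ and $\xi$. Run the algorithm of Theorem 5 from $z_i$ with target
$$S=\{v:f(g(w_i,v,\xi))\ne y_i\}.$$
If the trajectory has cost at most $9\sqrt\theta$, output $g(w_i,v_M,\xi)$. Otherwise leave the instance unchanged. The attack runs in polynomial time with oracle access to $f$. By the definition of width, it stays within radius $r$.

**Claim 15.** *For an ideal list and any learner with $p$ parameters, efficient or not, this attack causes an error with probability at least*
$$\eta-\frac{12p}{m\theta}-\sqrt{2k/m}-e^{-\theta/16}.$$

The claim implies the theorem. For an efficient learner, the whole process of training, attacking a fresh example and checking the answer takes polynomial time given the list. Claim 14 transfers the bound to $Z(s)$, and the success probability of a valid attack is at most the expected robust risk.

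*Proof of Claim 15.* For a model $f$ and a pair $(w,\xi)$, choose a bit $b_f(w,\xi)$ such that
$$S_{f,w,\xi}=\{v:f(g(w,v,\xi))=b_f(w,\xi)\}$$
has measure at least $1/2$. Start the algorithm at $z$ with this target. Let $\psi_f(w,z)$ be the probability, over $\xi$ and the algorithm's coins, that it misses the target or exceeds cost $9\sqrt\theta$. Since $z\leftarrow\mu$ is independent of $(w,\xi)$, Theorem 5 gives, for each fixed $f$,
$$\mathbf E\,\psi_f(w,z)\le4e^{-\theta/8}.$$

Whenever $y_i\ne b_f(w_i,\xi)$, the attack's target is exactly $S_{f,w_i,\xi}$. For every $f$ and $\xi$, the fraction of such indices is at least
$$\hat\eta=\frac1m\sum_{j\in[k]}\min_b|\{i:w_i=j,\ y_i=b\}|.$$
Given the list and the model, the attack therefore succeeds with probability at least
$$\hat\eta-\frac1m\sum_i\psi_f(w_i,z_i).\tag{1}$$

We bound the two terms separately. The empirical frequency of an event of probability $a$ has expected absolute error at most $\sqrt{a/m}$. Summing over the $2k$ pairs $(j,b)$ and applying Cauchy–Schwarz gives $\mathbf E\hat\eta\ge\eta-\sqrt{2k/m}$.

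For the second term, $\psi_f\in[0,1]$ and convexity give
$$\mathbf E\,e^{\theta\psi_f/16}\le1+e^{\theta/16}\,\mathbf E\psi_f\le1+4e^{-\theta/16}.$$
The triples are independent, and there are at most $2^p$ models. By Jensen's inequality,
$$\frac\theta{16}\,\mathbf E\max_f\sum_i\psi_f(w_i,z_i)\le\ln\big(2^p(1+4e^{-\theta/16})^m\big)\le p\ln2+4me^{-\theta/16}.$$
Substitute both bounds into (1), using $16\ln2<12$ and $\theta\ge64$. ∎

### 4.4 Proof of Theorem 12

Let $a=\lfloor\log\alpha\rfloor$, and set
$$m=\max(\alpha,\lceil\beta/n\rceil),\qquad r=\Big\lfloor\tfrac1{80}\sqrt{\beta n/m}\Big\rfloor,\qquad\theta=\Big\lfloor\frac{r^2}{81n}\Big\rfloor.$$
The hypotheses give $\log\beta\le\beta/m\le n$. Hence $r\le n/80$, $m\log m\le\beta$ and $\theta\to\infty$. Both $mr^2/n$ and $m\theta$ are $\Theta(\beta)$.

One seed generates $m$ points of $\{0,1\}^n$, and instances are uniform on these points. A second seed generates a table $H:\{0,1\}^a\to\{0,1\}$. The label of $x$ is $H(x_1,\dots,x_a)$. The task contains all pairs of seeds for which the points have pairwise distances at least $n/4$. Uniform points violate this condition with probability at most $m^2e^{-n/8}=o(1)$. For each table, we thus have a $1/4$-separated source with $k=1$ and width $\sqrt n$.

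**Upper bounds.** The two seeds describe a nearest-neighbor model, so the proof of Theorem 9(1) gives item 1. At radius zero, a learner can store the $2^a$-bit table, filling unseen entries with zero. With $\ell$ examples, the expected mass of unseen entries is at most $2^a/\ell$. At radius $r$, Theorem 9(2) with $\ell=O(m)$ uses $n+O(mr^2/n+m\log m)=O(\beta)$ parameters.

**Lower bounds.** Both test experiments are efficient given the points and the table. As in Claim 14, we may take both to be uniform, at a total cost of $o(1)$.

For radius zero, condition on the points. Let $\rho_j$ be the fraction with prefix $j$. Over the choice of $H$, the risk of a fixed model has mean $1/2$ and is a sum of independent terms with ranges at most $\rho_j$. Moreover,
$$\mathbf E\sum_j\rho_j^2\le1/m+2^{-a}\le3/\alpha.$$
Fact 7(1) and Jensen's inequality bound the expected risk below by $1/2-\sqrt{3p/(2\alpha)}$. This forces $p=\Omega(\alpha)$.

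For radius $r$, condition on $H$ and apply Claim 15. The baseline is the frequency of the rarer bit in $H$, whose expectation is $1/2-o(1)$. The attack succeeds with probability at least $1/2-12p/(m\theta)-o(1)$. This forces $p=\Omega(\beta)$. ∎

### 4.5 Proof of Proposition 13

Map a seed $s$ and sampling coins to $\lambda^2$ examples from $D_s$ if $s$ is good, and to $\bot$ otherwise. This map runs in polynomial time. Weak one-way functions yield strong ones [Yao82], so by assumption it can be efficiently inverted with probability $1-o(1)$.

The learner inverts its sample and outputs $f_{s'}$ for the recovered seed, using a fixed seed if inversion fails. A successfully recovered seed is good and generates the sample. Hence $f_{s'}$ is robustly correct on every training example. The union bound in Section 4.1 gives expected risk at most $(\lambda+1)/\lambda^2+o(1)$. ∎

## 5 Efficient adversaries suffice on rapidly mixing sources

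It remains to prove Theorem 5. We first record Part 3 of Theorem 1, which follows from Claim 15 and Theorem 9(2). Neither uses a computational assumption.

**Corollary 16.** *In the setting of Theorem 9, suppose $L=O(\sqrt d)$, $k=o(m)$, $m\ge\max(d,\lambda)$ and $r\ge\sqrt{d\log m}$. Consider the task $\{D_Z:Z\text{ good}\}$, and fix a constant error $0<\varepsilon\le\eta-\Omega(1)$. An efficient learner with $O(mr^2/d)$ parameters achieves this error against all adversaries. Every learner needs $\Omega(mr^2/d)$ parameters to achieve it against one fixed polynomial-time adversary, which has oracle access to the model and receives $(w,z,y,\xi)$.*

When $g(w,z,\xi)=z$, this adversary needs only the labeled test example.

### 5.1 Proof of Theorem 5

Define $u_M=\mathbf 1_S$ and $u_{t-1}=P_tu_t$. Then $u_t(z)$ is the probability that steps $t+1,\dots,M$, started at $z$, end in $S$. If $\mu(S)\ge1/2$, mixing gives $u_0(z)\ge1/4$ for every $z$.

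**Estimating the weights.** Draw $O(M^2(N+\theta+\log M))$ independent coin strings. Each is long enough to simulate the schedule with statistical error at most $1/(128M)$. Define $\hat u_t(z)$ as the fraction of these strings for which the simulation from $(t,z)$ ends in $S$. The same strings are used for every $(t,z)$, and values are computed only when needed.

Hoeffding's inequality and a union bound over $M2^N$ pairs show that, except with probability $e^{-\theta/8}$, all estimates have error at most $1/(64M)$. Let $h_t(z)$ be a deterministically computed positive rational with $|\ln h_t(z)-\theta\hat u_t(z)|\le\theta/(64M)$. When the estimates are accurate,
$$|\ln h_t(z)-\theta u_t(z)|\le\frac\theta{32M}\qquad\text{for all }t\in[M],\ z\in\Omega.\tag{2}$$
Fix strings for which (2) holds. They are independent of $v_0$, so $v_0$ still has law $\mu$.

**The walk.** At step $t$, from $z=v_{t-1}$, move to each $z'\ne z$ with probability
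$$A_t(z,z')=\frac{P_t(z,z')\,\big(h_t(z')-h_t(z)\big)_+}{(P_th_t)(z)}.$$
Their sum $q_t$ is at most one. With the remaining probability $A_t(z,z)=1-q_t$, stay at $z$. The output is a trajectory, and the running time is polynomial. We analyze exact sampling from these rational probabilities. Polynomially many coins simulate it with total error at most $e^{-\theta/8}$.

The analysis rests on the random variable
$$R=\prod_{t=1}^M\frac{(P_th_t)(v_{t-1})}{h_t(v_t)}.$$

**Claim 17.** $\mathbf ER=1$.

*Proof.* Omit the subscript $t$. We first show that, for every $z'$,
$$\sum_z\mu(z)(Ph)(z)A(z,z')=\mu(z')h(z').\tag{3}$$
The term $z=z'$ equals
$$\mu(z')\sum_zP(z',z)\big[h(z)-(h(z)-h(z'))_+\big]=\mu(z')\sum_zP(z',z)\min(h(z),h(z')).$$
By reversibility, the other terms add up to
$$\mu(z')\sum_zP(z',z)\,(h(z')-h(z))_+.$$
Since $\min(a,b)+(b-a)_+=b$, equation (3) follows.

Let $R_t$ be the product of the first $t$ factors of $R$. Starting from $v_0\leftarrow\mu$, induction using (3) gives $\mathbf E[R_t\mathbf 1\{v_t=z'\}]=\mu(z')$. Sum over $z'$ at $t=M$. ∎

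**Claim 18.** *At $z=v_{t-1}$, we have $\ln(P_th_t)(z)\ge(P_t\ln h_t)(z)+q_t^2/2$.*

*Proof.* Put $\pi=P_t(z,\cdot)$ and $\tilde h=h_t/(P_th_t)(z)$. Then $\pi'=\tilde h\pi$ is a probability distribution. Let $\Delta=\mathsf{SD}(\pi,\pi')$. Pinsker's inequality gives
$$\ln(P_th_t)(z)-(P_t\ln h_t)(z)=\mathrm{KL}(\pi\|\pi')\ge2\Delta^2.$$
On the other hand,
$$q_t=\sum_{z'\ne z}\pi(z')\big(\tilde h(z')-\tilde h(z)\big)_+\le\sum_{z'}\pi(z')\big(\tilde h(z')-1\big)_++(1-\pi(z))\big(1-\tilde h(z)\big)_+.$$
The first term on the right equals $\Delta$. Laziness gives $1-\pi(z)\le\pi(z)$, so the second is at most $(\pi(z)-\pi'(z))_+\le\Delta$. Thus $q_t\le2\Delta$. ∎

**Reaching the target.** Let $Q=\sum_tq_t^2$. Claim 18, inequality (2) and $P_tu_t=u_{t-1}$ give
$$\begin{aligned}\ln R&\ge\sum_{t=1}^M\Big(\theta u_{t-1}(v_{t-1})-\theta u_t(v_t)-\frac\theta{16M}+\frac{q_t^2}2\Big)\\&=\theta u_0(v_0)-\theta\mathbf 1_S(v_M)-\frac\theta{16}+\frac Q2\\&\ge\frac{3\theta}{16}-\theta\mathbf 1_S(v_M)+\frac Q2.\end{aligned}$$
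By Claim 17 and Markov's inequality, $\ln R\le\theta/8$ except with probability $e^{-\theta/8}$. On this event,
$$v_M\in S\qquad\text{and}\qquad Q/2\le\theta.\tag{4}$$

**Bounding the cost.** Let $W=\sum_jO_j^2/T$ be the squared cost.

**Claim 19.** $\mathbf E\exp\big((W-1)/64-Q/2\big)\le1$.

*Proof.* Let $o_t$ indicate a move at step $t$, and let
$$\phi_t=\frac{1+\text{number of earlier moves in the current epoch}}{16T}\le1.$$
Both $\phi_t$ and $q_t$ are determined before step $t$. Conditioned on the past,
$$\mathbf E\,e^{\phi_to_t}=1+q_t(e^{\phi_t}-1)\le e^{2q_t\phi_t}\le e^{2\phi_t^2+q_t^2/2}.$$
Iterating gives $\mathbf E\exp\big(\sum_t\phi_to_t-2\sum_t\phi_t^2-Q/2\big)\le1$. Finally, using $J\le T$,
$$\sum_t\phi_to_t=\sum_j\frac{O_j(O_j+1)}{32T}\ge\frac W{32},\qquad2\sum_t\phi_t^2\le\sum_j\frac{(O_j+1)^2}{128T}\le\frac{W+1}{64}.$$
These two bounds prove the claim. ∎

By Markov's inequality, $(W-1)/64\le Q/2+\theta/8$ except with probability $e^{-\theta/8}$. Together with (4), this gives $W\le72\theta+1\le81\theta$.

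There were four sources of failure: the estimates, the sampling precision and the two applications of Markov's inequality. Each contributes at most $e^{-\theta/8}$. This proves Theorem 5. ∎
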